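# The Feasibility Threshold of the Random Capacitated Transportation Problem with Well-Spread Supplies and Demands

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the transportation problem with given supplies $a_i$, $i\in I$, given demands $b_j$, $j\in J$, and random capacities. Let $N=|I|+|J|$, and assume that every supply and demand is an $o(1/\log N)$ fraction of the total. For all such data we determine, within a factor $1+o(1)$, the largest $c$ for which capacities that are proper with constant $c$, in the sense of Hassin and Zemel, guarantee feasibility with high probability. The threshold is defined by inequalities of Gale–Ryser type. It can differ by a power of $N$ from the value suggested by the mean capacities. At any fixed relative distance below it, Dinic's algorithm finds a solution with high probability in time $O(|I||J|+N\log^3N)$. As a consequence, the sufficient condition on exponents given by Hassin and Zemel is replaced by a necessary and sufficient one. We also treat random bipartite graphs and maximum flows.

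## 1. Introduction

A basic question about a random combinatorial problem is where it passes from feasibility to infeasibility. We address this question for the capacitated transportation problem (CTP), which asks for a matrix $x$ with

$$\sum_{j\in J}x_{ij}=a_i\quad(i\in I),\qquad \sum_{i\in I}x_{ij}=b_j\quad(j\in J),\qquad 0\le x_{ij}\le c_{ij}.$$

The supplies and demands are given and have the same total. The matrix $C=(c_{ij})$ is random.

Hassin and Zemel (1985) introduced a broad class of *proper* capacities, which may be dependent and need not share a distribution. They gave a condition under which a solution almost surely exists and can be found in linear time. In an $n\times n$ problem with all supplies and demands equal to $n^\alpha$, $\alpha\ge0$, their condition is $\alpha<1/3$.

Karp, Motwani and Nisan (1993) obtained further linear-time algorithms by their mimicking method. It solves the problem in which the random data are replaced by their means, imitates that solution, and repairs the discrepancies. The method takes the distribution as known, and it yields sufficient conditions for feasibility.

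We find the threshold itself, for every pair $(a,b)$ in which no entry exceeds a small multiple of the total divided by $\log(|I|+|J|)$. The positive half of the result holds for all proper capacities. Independent uniform capacities give the matching negative half. In the square example, with properness constant $c$, the admissible supply rises from $n^{1/3-o(1)}$ to $(1-o(1))n/(2c)$, which is best possible. For irregular data the mean problem does not determine the threshold, even in order of magnitude, and we identify the additional inequalities that do.

The algorithm is that of Dinic (1970), and it uses no information about the distribution. Motwani (1994) used expansion to show that augmenting paths are short for matchings, factors and 0–1 flows in random graphs; see also Bast, Mehlhorn, Schäfer and Tamaki (2006). We use that idea, together with the comparison of layers and cuts familiar from Even and Tarjan (1975). The additional point here is that the work in a phase decays geometrically with its depth, apart from a lower-order term. The total time is therefore linear when $\min\{|I|,|J|\}\ge\log^3(|I|+|J|)$. For comparison, general flow problems with polynomially bounded integer data can be solved in almost-linear time (Chen et al., 2022), and in expected time linear up to polylogarithmic factors (Wice, 2026).

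Section 2 states the results. Section 3 analyzes the algorithm and outlines the probabilistic argument. Section 4 gives an application to maximum flows, and Section 5 completes the proofs.

## 2. The Capacitated Transportation Problem

For the analysis, number the rows and columns so that $a_1\ge a_2\ge\dots\ge0$ and $b_1\ge b_2\ge\dots\ge0$. Let $M>0$ be the common total, and put

$$A_k=a_1+\dots+a_k,\qquad B_l=b_1+\dots+b_l,\qquad N=|I|+|J|,\qquad d=\frac{M}{\max\{a_1,b_1\}}.$$

We call $d$ the *spread*. Note that $|I|,|J|\ge d$. We write $a(S)$, $b(T)$ and $C(S,T)$ for sums over $S\subseteq I$, $T\subseteq J$ and $S\times T$. Logarithms are natural, and time is counted in arithmetic operations and comparisons.

By the max-flow min-cut theorem (see Gale, 1957), CTP is feasible if and only if

$$a(S)+b(T)-M\le C(S,T)\qquad\text{for all }S\subseteq I,\ T\subseteq J.\tag{1}$$

For a fixed $S$, these inequalities amount to $a(S)\le\sum_j\min\{b_j,C(S,j)\}$.

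Following Hassin and Zemel, we call a nonnegative random matrix $C$ *proper with constant $c$* if $\Pr[c_{ij}\le y\mid\mathcal E]\le cy$ for every entry, every $y\ge0$, and every event $\mathcal E$ of positive probability determined by the other entries. Independent uniform variables on $[0,1/c]$ are an example.

Let $X$ be a bounded nonnegative random variable, and let $X^{(k)}$ be the sum of $k$ independent copies of it. We say that $X$ *carries* $(a,b)$ if, for $1\le k\le|I|$ and $1\le l\le|J|$,

$$A_k+B_l-M\le kl\,EX,\tag{G1}$$

$$A_k\le\sum_{j\in J}E\min\{b_j,X^{(k)}\}\qquad\text{whenever }A_k\le M/2,\tag{G2}$$

$$B_l\le\sum_{i\in I}E\min\{a_i,X^{(l)}\}\qquad\text{whenever }B_l\le M/2.\tag{G3}$$

Condition (G1) is the criterion of Gale (1957) and Ryser (1957) for the mean problem. The other two are averaged cut conditions, similar in form to those of Border (1991) for auctions.

Let $U$ be uniform on $[0,1]$, and define

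$$c^*=c^*(a,b)=\max\{c>0:\ U/c\text{ carries }(a,b)\}.$$

The maximum exists. Indeed, the right-hand sides are continuous and nonincreasing in $c$, all the conditions hold for small $c$, and (G1) fails for $c>|I||J|/(2M)$.

**Theorem 1.** *There is an absolute constant $K$ with the following property. Let $0<\eta<1$ and $\eta^2d\ge K\log N$. Then each of (a) and (b) holds with probability at least $1-\exp(-\eta^2d/K)$.*

*(a) If $C$ is proper with constant $c\le(1-\eta)c^*$, then CTP is feasible, and procedure Solve of Section 3 finds a solution in time $O(\eta^{-2}(|I||J|+N\log^3N))$.*

*(b) If the capacities are independent and uniform on $[0,1/c]$, with $c\ge(1+\eta)c^*$, then CTP is infeasible.*

*Moreover,*

$$c^*\ge\Big(1-\frac4d\Big)\frac{M}{2a_1b_1}.\tag{2}$$

If all supplies are equal and all demands are equal, then $c^*\le|I||J|/(2M)=M/(2a_1b_1)$. Thus (2) is asymptotically exact in that case.

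Hassin and Zemel consider sequences of instances satisfying

$$a_i\le n^\alpha,\qquad b_j\le n^\beta,\qquad M=n^\gamma,\qquad |I|\le n^\varepsilon,\qquad |J|\le n^\delta.\tag{3}$$

We assume that such instances exist for all large $n$ and, without loss of generality, that $\alpha,\beta\le\gamma$. "Almost surely" will mean that the failure probabilities are summable in $n$.

**Corollary 1.** *Fix the exponents and a constant $c>0$. The probability of feasibility tends to one for all instances satisfying (3), and all capacities proper with constant $c$, if and only if one of the following holds:*

*(i) $\gamma>\max\{\alpha,\beta,\alpha+\beta\}$;*

*(ii) $\gamma=\alpha+\beta>\max\{\alpha,\beta\}$ and $c<1/2$;*

*(iii) $\gamma<0$.*

*In cases (i) and (ii), Solve almost surely finds a solution in time $O(|I||J|)$.*

Theorem 1 of Hassin and Zemel (1985) requires

$$\gamma>\max\{\alpha,0\}+\beta+\max\{2\varepsilon/3,\ (\varepsilon+\beta)/2,\ \beta\}.$$

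We read it with $\beta\ge0$, since their Lemma 5 needs a lower bound on $n^\beta$. In that range, case (i) deletes the last maximum altogether.

The same inequalities give the threshold when routes are present at random. For a random variable $Z$, let $Z_p$ be the product of $Z$ and an independent Bernoulli variable of mean $p$.

**Theorem 2.** *There is an absolute constant $K$ with the following property. Let $Z$ take values in $[0,1]$, let the capacities be independent copies of $Z_p$, and put $\mu=pEZ$. Let $0<\eta<1$ and $\eta^2\mu d\ge K\log N$. Then each of (a) and (b) holds with probability at least $1-\exp(-\eta^2\mu d/K)$.*

*(a) If $Z_{(1-\eta)p}$ carries $(a,b)$, then CTP is feasible, and Solve finds a solution in time $O((\eta\mu)^{-2}(|I||J|+\mu^{-1}N\log^3N))$.*

*(b) If $(1+\eta)p\le1$ and $Z_{(1+\eta)p}$ does not carry $(a,b)$, then CTP is infeasible.*

Take $Z=1$ and integral $a,b$. By integrality of flows, Theorem 2 then locates the sharp threshold for a random bipartite graph to contain a subgraph with prescribed degrees $(a,b)$, in the range $pd/\log N\to\infty$.

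**Remark 1.** The mean problem can be far too optimistic. Take one row of supply $s^2$ and $s^2$ rows of supply $s$. Take $s^2$ columns of demand $1$ and $s$ columns of demand $s^2$. Then $d=s+1$ and $N=\Theta(s^2)$, so Theorem 1 applies for large $s$. The problem is feasible with unit capacities, so $U/c$ satisfies (G1) for $c=1/2$. But for $c\le1$, condition (G2) with $k=1$ requires

$$s^2\le s^2(1-c/2)+s/(2c).$$

Hence $c^*\le s^{-1/2}$.

**Remark 2.** The order $\log N$ in the assumption on the spread cannot be lowered. Take $|I|=d$, $|J|=9^d$, $a_i=|J|/8$ and $b_j=d/8$. Inequality (2), whose proof needs only $d\ge40$, gives $c^*\ge2$. Yet with independent uniform capacities on $[0,1]$, each column has total capacity below its demand with probability at least $8^{-d}$. The probability of feasibility therefore tends to zero as $d\to\infty$.

## 3. The Algorithm

We maintain shipments $0\le x\le C$ that exceed no supply or demand. A row or column is *open* if its supply or demand has not been fully used. Each column $j$ keeps a doubly linked list of the rows $i$ with $x_{ij}>0$.

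```
Solve (C, a, b)
   begin Solve
      x = 0
      while some row is open                                 :one phase
         I_1 = S_1 = the set of open rows;  T_1 = J
         for r = 1, 2, ...
            J_r = {j in T_r : x_ij < c_ij for some i in I_r}
                                                             :scan I_r × T_r
            if J_r has an open column, set m = r and exit the for loop
            I_{r+1} = {i not in S_r : x_ij > 0 for some j in J_r}
                                                             :read the lists of J_r
            if I_{r+1} is empty, stop and report "infeasible"
            S_{r+1} = S_r ∪ I_{r+1};  T_{r+1} = T_r \ J_r
         end for
         augment x by a blocking flow through I_1, J_1, ..., I_m, J_m
      end while
   end Solve
```

This is Dinic's algorithm on the usual network for CTP. We call $m$ the *depth* of the phase. We use three standard facts, all valid for real capacities (Dinic, 1970):

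- The algorithm finds a solution whenever one exists.
- The depth increases strictly from phase to phase.
- Depth-first search finds a blocking flow in time $O(m)$ per arc of the layered network.

The first lemma is deterministic. Given $0<\mu\le1$, put $L=32/\mu$. Call a nonempty rectangle $S\times T$, with $|S|=k$ and $|T|=l$, *wide* if

$$k>L\log(e|J|/l)\qquad\text{and}\qquad l>L\log(e|I|/k).\tag{4}$$

**Lemma 1.** *Let $0<\theta\le1/2$, and let $\mathbf Y$ be a matrix with entries in $[0,1]$ such that*

*(i) CTP is feasible with capacities $(1+\theta)\mathbf Y$;*

*(ii) $\mathbf Y(S,T)\ge\mu|S||T|/2$ for every wide rectangle with $|S|+|T|>d$.*

*Then for every $C\ge(1+2\theta)\mathbf Y$, Solve finds a solution in time*

$$O\big((\theta\mu)^{-2}(|I||J|+\mu^{-1}N\log^3N)\big).$$

*Proof.* Put $H=32/(\theta\mu)$ and $D=L\log(eN)$, and note that $H\ge L$. Fix a phase of depth $m$. For $1\le r\le m$, let $k_r=|S_r|$ and $l_r=|T_r|$. The layers are nonempty, so $k_r\ge r$ and $l_r\ge m-r+1$.

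*Step 1: Growth of the layers.* The columns outside $T_r$ are not open, and they receive shipments only from $S_r$. Since $S_r$ contains an open row,

$$a(S_r)+b(T_r)-M>x(S_r,T_r)\ge0.$$

In particular $k_r+l_r>d$. Every route of $S_r\times T_r$ outside $I_r\times J_r$ is saturated. Hence (i) and (1) give

$$(1+\theta)\mathbf Y(S_r,T_r)>x(S_r,T_r)\ge(1+2\theta)\big(\mathbf Y(S_r,T_r)-|I_r||J_r|\big).$$

It follows that $|I_r||J_r|\ge\theta\,\mathbf Y(S_r,T_r)/2$.

Call the index $r$ wide if $S_r\times T_r$ is wide. For such an index, (ii) gives $|I_r||J_r|\ge k_rl_r/H$. Therefore $|I_r|\ge k_r/H$ and $|J_r|\ge l_r/H$, so

$$k_{r-1}\le e^{-1/H}k_r\quad(\text{if }r>1),\qquad l_{r+1}\le e^{-1/H}l_r\quad(\text{if }r<m).\tag{5}$$

Call $r$ *short* if the first inequality in (4) fails for $S_r\times T_r$, and *narrow* if the second fails. A short index has $r\le k_r\le D$, and a narrow index has $m-r+1\le l_r\le D$. By (5), at most $1+H\log|I|$ indices are wide. Thus

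$$m\le3H\log(eN).\tag{6}$$

*Step 2: The entries examined.* Suppose $m\ge2$. Every entry examined in the phase lies in one of the rectangles $S_{t+1}\times T_t$, $1\le t<m$. The sets $S_r$ are nested, as are the sets $T_r$. Hence the rectangles having a side of size at most $D$ together cover at most $DN$ entries.

Consider one of the other rectangles, and put

$$u=\log(|I|/k_{t+1}),\qquad v=\log(|J|/l_t).$$

No index $r\le t$ is narrow, because $l_r\ge l_t>D$. A short index $r\le t$ satisfies $r\le k_r\le L(1+v)$. By (5), at most $Hv$ indices $r<t$ are wide. Consequently

$$t\le1+Hv+L(1+v)\le2H(1+v).$$

Similarly, no index $r\ge t+1$ is short, at most $L(1+u)$ of these indices are narrow, and at most $Hu$ indices $r>t+1$ are wide. So $m-t\le2H(1+u)$. Adding the two bounds gives

$$k_{t+1}l_t=|I||J|e^{-u-v}\le P,\qquad\text{where }P=|I||J|e^{2-m/(2H)}.$$

For the purpose of counting, renumber the rows and columns so that all $S_r$ and $T_r$ are initial segments. Every entry $(i,j)$ of these remaining rectangles then has $ij\le P$. The number of such entries is at most

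$$\sum_{i,j}\sqrt{P/(ij)}\le4\sqrt{P|I||J|}.$$

The phase therefore examines at most

$$Q_m=DN+4e\,|I||J|e^{-m/(4H)}$$

entries. This bound also holds for $m=1$, since $Q_1\ge|I||J|$.

*Step 3: Summation.* Each of these entries is examined $O(1)$ times while the layers are built, and the layered network has $O(Q_m)$ arcs. The phase, including the updating of the lists, thus takes time $O(mQ_m)$. The depths are distinct and satisfy (6). Summing over them gives $O(H^2|I||J|+H^2LN\log^3N)$, which also covers initialization. $\square$

It remains to produce the matrix $\mathbf Y$. For random variables $X,Y$ with values in $[0,1]$, write $X\prec_\theta Y$ if

$$e^\theta\Pr[X>y]\Pr[Y\le y]\le\Pr[Y>y]\Pr[X\le y]\qquad(0\le y\le1).$$

In words, the odds of exceeding any level are at least $e^\theta$ times as large for $Y$ as for $X$. In particular, $Y$ stochastically dominates $X$. From now on $\mathbf X$ and $\mathbf Y$ denote $I\times J$ matrices of independent copies of $X$ and $Y$.

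**Lemma 2.** *Let $0<\theta\le1/2$, $X\prec_\theta Y$ and $\mu=EX$. Assume that $\omega=\theta^2\mu d$ is at least $80\log N$.*

*(a) If $X$ carries $(a,b)$, then $\mathbf Y$ satisfies (i) and (ii) of Lemma 1 with probability at least $1-e^{-\omega/20}$.*

*(b) If $Y$ does not carry $(a,b)$, then CTP with capacities $(1-\theta)\mathbf X$ is infeasible with probability at least $1-e^{-\omega/5}$.*

*Outline of proof.* Cuts with many rows and many columns are controlled by (G1). For a small set of $k$ rows, we treat all sets of columns at once, through the sum whose expectation appears in (G2). The factor $1+\theta$ creates a margin of order $\theta\mu kd$. The relation $X\prec_\theta Y$ then bounds the failure probability by $e^{-\omega k/10}$, however many columns there are. This is small enough to sum over the sets of rows. Part (b) uses the same margin in the opposite direction. The full proof is in Section 5.

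## 4. Maximum Flows

Consider a directed network on $\{s,1,\dots,n,t\}$ with arcs $(s,i)$, $(j,t)$ and $(i,j)$, $i\ne j$. The capacities $c_{si}$ and $c_{jt}$ are given numbers, with positive sums $F_s,F_t$ and maxima $u_s,u_t$. The other capacities are proper with constant $c$. Hassin and Zemel treat this network, and several variants, when the capacities at the terminals are bounded. The next result allows them to be of order $n$.

**Theorem 3.** *Fix $0<\eta<1$. Suppose that $\min\{F_s/u_s,F_t/u_t\}/\log n\to\infty$ and*

$$2c\,u_su_t\le(1-\eta)\max\{F_s,F_t\}.$$

*Then almost surely the maximum flow has value $\min\{F_s,F_t\}$, and a maximum flow using paths of at most three arcs is found in time $O(n^2)$.*

*Proof.* Put $M=\min\{F_s,F_t\}$, $a_i=c_{si}M/F_s$ and $b_j=c_{jt}M/F_t$. Complete the inner capacities to a matrix by setting $c_{ii}=1/c$. This matrix is proper with constant $c$. The resulting CTP has

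$$d=\min\{F_s/u_s,F_t/u_t\},\qquad \frac{\max_i a_i\,\max_j b_j}{M}=\frac{u_su_t}{\max\{F_s,F_t\}}.$$

By (2), $c\le(1-\eta/2)c^*$ for large $n$. So Theorem 1(a) almost surely gives a solution $x$ in time $O(n^2)$. Send $x_{ij}$ along the path $s,i,j,t$ for $i\ne j$, and send $x_{ii}$ along $s,i,t$. This is a feasible flow of value $M$. The cuts at $s$ and at $t$ show that it is maximum. $\square$

## 5. Proofs of Lemma 2 and the Main Results

We need two preliminary lemmas. The first is a quantitative form of the sprinkling idea from random graph theory. Its proof uses the induction on coordinates found in Maurey (1991) and Talagrand (1995).

Call a function on a cube $[0,1]^q$ *admissible* if it is continuous, is nondecreasing in each coordinate, and changes by at most $1$ when one coordinate changes.

**Lemma 3.** *If $X\prec_\theta Y$ with $\theta>0$, $f$ is admissible and $z\ge0$, then*

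$$\Pr[f(\mathbf Y)\le Ef(\mathbf X)-z]\le e^{-\theta z},\qquad \Pr[f(\mathbf X)\ge Ef(\mathbf Y)+z]\le e^{-\theta z}.$$

*Proof.* By Markov's inequality it suffices to prove

$$\log Ee^{-\theta f(\mathbf Y)}\le-\theta Ef(\mathbf X),\qquad \log Ee^{\theta f(\mathbf X)}\le\theta Ef(\mathbf Y).\tag{7}$$

First let $f$ have one variable, and subtract a constant so that $f(0)=0$. Then $f(w)=\int_0^1\mathbf 1[w>y]\,df(y)$, so $f$ is a mixture of indicators $\mathbf 1[w>y]$ and the zero function. The left sides of (7) are convex in $f$, and the right sides are linear. It is therefore enough to treat one indicator.

Put $p=\Pr[X>y]$ and $p'=\Pr[Y>y]$, so that $e^\theta p(1-p')\le p'(1-p)$. A smooth convex function $\phi$ with $\phi(0)=0$ satisfies $\phi(\theta)\le\theta\phi'(\theta)$. Hence

$$\log(1-p'+p'e^{-\theta})\le-\theta\,\frac{p'e^{-\theta}}{1-p'+p'e^{-\theta}}\le-\theta p,$$

$$\log(1-p+pe^{\theta})\le\theta\,\frac{pe^{\theta}}{1-p+pe^{\theta}}\le\theta p'.$$

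This proves (7) for one variable.

In general, apply this case to the last coordinate with the others fixed. Averaging $f$ over its last coordinate leaves an admissible function of the others, so (7) follows by induction. $\square$

**Lemma 4.** *Let $X$ take values in $[0,1]$ and have mean $\mu$, where $\mu d\ge20$. Let $S$ be a set of $k\ge1$ rows, where $A_k\le M/2$. Put $h=1+\mu k$, and for $W\in[0,1]^{I\times J}$ define*

$$\Gamma(W)=\frac dM\Big(\sum_jb_j\min\{W(S,j),h\}-hA_k\Big).$$

*Then $\Gamma$ is admissible, $E\Gamma(\mathbf X)\ge\mu kd/5$, and for every $T\subseteq J$,*

$$W(S,T)\ge\Gamma(W)+\frac{dh}M\big(A_k-b(J\setminus T)\big).\tag{8}$$

*Proof.* Since $db_j/M\le1$, the function $\Gamma$ is admissible, and

$$W(S,T)\ge\frac dM\sum_{j\in T}b_j\min\{W(S,j),h\}.$$

The terms with $j\notin T$ would add at most $dh\,b(J\setminus T)/M$ to the right side. This gives (8).

Let $V=X^{(k)}$. Then $EV^2\le\mu k+\mu^2k^2=\mu kh$. Since $\min\{V,h\}\ge V-V^2/(4h)$, we get $E\min\{V,h\}\ge3\mu k/4$. Also $dA_k/M\le\min\{k,d/2\}$, so $hdA_k/M\le k+\mu kd/2$. Therefore

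$$E\Gamma(\mathbf X)\ge\mu kd/4-k\ge\mu kd/5.\qquad\square$$

**Proof of Lemma 2.** The hypothesis implies $\mu d\ge20$. For a fixed set $S$ of rows, define the admissible function

$$R(W)=\sum_j\min\{b_j,W(S,j)\}=\min_{T\subseteq J}\big(b(J\setminus T)+W(S,T)\big).$$

*Part (a).* If property (i) fails, then by (1) there are sets $S,T$, of sizes $k,l\ge1$, with

$$a(S)+b(T)-M>(1+\theta)\mathbf Y(S,T).\tag{9}$$

*Case 1: $A_k\le M/2$.* Fix $S$, and suppose that (9) holds for some $T$. Then $b(J\setminus T)<a(S)\le A_k$, so (8) gives $\mathbf Y(S,T)\ge\Gamma(\mathbf Y)$. Hence

$$R(\mathbf Y)+\theta\Gamma(\mathbf Y)\le b(J\setminus T)+(1+\theta)\mathbf Y(S,T)<A_k.$$

On the other hand, (G2) and Lemma 4 give

$$E\big[R(\mathbf X)+\theta\Gamma(\mathbf X)\big]\ge A_k+\theta\mu kd/5.$$

Apply Lemma 3 to the admissible function $(R+\theta\Gamma)/2$. For this $S$, the probability that some $T$ satisfies (9) is at most $e^{-\omega k/10}$.

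*Case 2: $B_l\le M/2$.* By symmetry, using (G3), the probability that a fixed $T$ satisfies (9) with some $S$ is at most $e^{-\omega l/10}$.

*Case 3: $A_k,B_l>M/2$.* Here $k,l>d/2$, so $kl\ge(k+l)d/4$. By (G1), inequality (9) implies

$$\mathbf Y(S,T)<\frac{\mu kl}{1+\theta}\le\mu kl-\frac{\theta\mu kl}2.$$

For fixed $S$ and $T$, Lemma 3 bounds the probability of this by $e^{-\theta^2\mu kl/2}\le e^{-\omega(k+l)/8}$.

Put $\sigma=Ne^{-\omega/10}$, which is at most $1/2$. Summing over the three cases, property (i) fails with probability at most

$$2\sum_{k\ge1}\sigma^k+\Big(\sum_{k\ge1}\sigma^k\Big)^2\le6\sigma.$$

For property (ii), fix sizes $k,l$ satisfying (4) and $k+l>d$. Then $kl\ge d/2$. The number of rectangles with these sizes is at most

$$(e|I|/k)^k(e|J|/l)^l\le e^{2kl/L}=e^{\mu kl/16}.$$

By the Chernoff bound, a sum of independent $[0,1]$ variables with total mean $\lambda$ falls below $\lambda/2$ with probability at most $e^{-\lambda/8}$. Since $EY\ge\mu$, each rectangle violates (ii) with probability at most $e^{-\mu kl/8}$. Summing over rectangles and sizes, (ii) fails with probability at most $N^2e^{-\mu d/32}\le N^2e^{-\omega/8}$.

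The total failure probability is at most

$$(6N+N^2)e^{-\omega/10}\le N^4e^{-\omega/10}\le e^{-\omega/20}.$$

*Part (b).* Suppose first that $Y$ violates (G1) at $(k,l)$. Let $S$ and $T$ consist of the first $k$ rows and the first $l$ columns. Since $A_k+B_l>M$, we have $k+l>d$ and $kl\ge d/2$. Feasibility requires $(1-\theta)\mathbf X(S,T)>kl\,EY$, and hence

$$\mathbf X(S,T)\ge kl\,EY+\theta\mu kl.$$

By Lemma 3 this has probability at most $e^{-\omega/2}$.

Suppose next that $Y$ violates (G2) at $k$. Let $S$ consist of the first $k$ rows, so that $ER(\mathbf Y)<A_k\le M/2$. For the random set $T=\{j:\mathbf Y(S,j)<b_j\}$ we have

$$R(\mathbf Y)=b(J\setminus T)+\mathbf Y(S,T).$$

Thus $E\,b(J\setminus T)<A_k$. Taking expectations in (8), and using stochastic domination, we obtain

$$E\,\mathbf Y(S,T)\ge E\Gamma(\mathbf Y)\ge E\Gamma(\mathbf X)\ge\mu kd/5.$$

The function $f(W)=R((1-\theta)W)$ is admissible, and $f(\mathbf Y)\le R(\mathbf Y)-\theta\,\mathbf Y(S,T)$. Therefore $Ef(\mathbf Y)\le A_k-\theta\mu kd/5$. Feasibility requires $f(\mathbf X)\ge A_k$, which by Lemma 3 has probability at most $e^{-\omega/5}$.

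A violation of (G3) is symmetric. $\square$

Two more lemmas connect Lemma 2 with Theorem 1. The first is an instance of the standard distributional transform (see Rüschendorf, 2009).

**Lemma 5.** *If $C$ is proper with constant $c$, then on an extension of the probability space there are independent uniform variables $U_{ij}$ on $[0,1]$ such that $c_{ij}\ge U_{ij}/c$ with probability one.*

*Proof.* List the entries as $c_1,c_2,\dots$. Let $F_r$ be the conditional distribution function of $c_r$ given its predecessors. With probability one, $F_r(y)\le cy$ for all rational $y\ge0$, and hence for all $y\ge0$. Take independent uniform variables $\xi_r$, independent of $C$, and put

$$U_r=F_r(c_r-)+\xi_r\big(F_r(c_r)-F_r(c_r-)\big).$$

Then $U_r$ is uniform conditionally on $c_1,\xi_1,\dots,c_{r-1},\xi_{r-1}$. These variables determine $U_1,\dots,U_{r-1}$, so the $U_r$ are independent. Finally, $U_r\le F_r(c_r)\le c\,c_r$. $\square$

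**Lemma 6.** *Let $X$ take values in $[0,1]$ and have mean $\mu$. If $\mu d\ge20$ and $a_1b_1/M\le\mu-2/d$, then $X$ carries $(a,b)$.*

*Proof.* From $(M-A_k)(M-B_l)\ge0$ we get $A_k+B_l-M\le A_kB_l/M\le kl\mu$. This is (G1).

For (G2), put

$$\rho=\frac{a_1}M\le\frac1d,\qquad \tau=\frac2{\mu d}\le\frac1{10},\qquad V_k=\frac{(1+\tau)\rho}{\mu}X^{(k)}.$$

Since $\rho b_1\le(1-\tau)\mu$, we have $b_jV_k\le X^{(k)}$ for every $j$. The right side of (G2) is therefore at least $M\,E\min\{1,V_k\}$.

Let $k\le\lceil1/(2\rho)\rceil$. Then

$$EV_k=(1+\tau)\rho k\le\frac34,\qquad \operatorname{Var}V_k\le\frac{(1+\tau)^2\rho^2k}{\mu}\le\tau\rho k.$$

The inequality $z-1/4\le z^2$ gives $\max\{V_k-1,0\}\le(V_k-EV_k)^2$. Hence

$$E\min\{1,V_k\}\ge EV_k-\operatorname{Var}V_k\ge\rho k.$$

By monotonicity, this expectation is at least $1/2$ for all larger $k$. So the right side of (G2) is always at least $\min\{ka_1,M/2\}$, which proves (G2). Condition (G3) is symmetric. $\square$

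**Proof of Theorem 1.** Take $K$ large enough that $d\ge40$. Lemma 6, applied to $U$ and the data $(ca,cb)$, shows that $U/c$ carries $(a,b)$ whenever $c\,a_1b_1/M\le1/2-2/d$. This is (2).

Multiplying $a$, $b$ and $C$ by a common factor divides $c$ and $c^*$ by that factor. It changes neither $d$ nor the running time of Solve. We may therefore give $c^*$ any positive value.

For $0<\theta\le1/3$, let $X=e^{-\theta}U$ and $Y=U$. If $0\le y<e^{-\theta}$, then $\Pr[X\le y]=e^\theta\Pr[Y\le y]$. If $y\ge e^{-\theta}$, then $\Pr[X>y]=0$. Hence $X\prec_\theta Y$. Also $EX\ge1/4$. For both choices of $\theta$ below, a large enough $K$ makes Lemma 2 applicable and gives the stated probability.

(a) Take $\theta=\eta/3$ and normalize so that $c^*=e^\theta$. Then $X$ carries $(a,b)$, and

$$\frac1c\ge\frac{e^{-\theta}}{1-\eta}\ge e^{2\theta}\ge1+2\theta.$$

By Lemma 5 we may assume $C\ge(1+2\theta)\mathbf Y$. Now apply Lemma 2(a) and Lemma 1.

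(b) Take $\theta=\eta/6$, and note that

$$e^{2\theta}\le1+4\theta\le(1+\eta)(1-\theta).\tag{10}$$

Normalize so that $c^*=e^{-\theta}$. Since $c^*<1$, the variable $Y$ does not carry $(a,b)$. By (10), $1/c\le(1-\theta)e^{-\theta}$, so we may assume $C\le(1-\theta)\mathbf X$. Now apply Lemma 2(b). $\square$

**Proof of Theorem 2.** We use two facts. First, $Z_q\prec_\theta Z_{e^\theta q}$ whenever $e^\theta q\le1$, directly from the definition. This relation is preserved when both variables are multiplied by the same constant in $(0,1]$.

Second, for $0<\rho\le1$, any pair carried by $Z_{\rho q}$ is also carried by $\rho Z_q$. Indeed, the two variables have the same mean. Moreover, $Z_{\rho q}$ is distributed as $Z_q$ times an independent Bernoulli variable of mean $\rho$. Conditioning on the copies of $Z_q$ and applying Jensen's inequality gives

$$E\min\{y,Z_{\rho q}^{(k)}\}\le E\min\{y,\rho Z_q^{(k)}\}\qquad(y\ge0).$$

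(a) Let $\theta=\eta/3$. Since $1-\eta\le e^{-3\theta}$, the variable $Z_{e^{-3\theta}p}$ carries $(a,b)$. By the second fact, so does $X=e^{-2\theta}Z_{e^{-\theta}p}$. Put $Y=e^{-2\theta}Z_p$. Then $X\prec_\theta Y$, $EX\ge\mu/e$, and $C=e^{2\theta}\mathbf Y\ge(1+2\theta)\mathbf Y$. Apply Lemma 2(a) and Lemma 1.

(b) Let $\theta=\eta/6$ and $q=e^\theta p/(1-\theta)$. By (10), $q\le(1+\eta)p$, so $Z_q$ does not carry $(a,b)$. Equivalently, $(1-\theta)Z_q$ does not carry $((1-\theta)a,(1-\theta)b)$. By the second fact, neither does $Y=Z_{e^\theta p}$. Apply Lemma 2(b) to these scaled data with $X=Z_p$, and divide all data by $1-\theta$. $\square$

**Proof of Corollary 1.** In cases (i) and (ii), $d\ge n^{\gamma-\max\{\alpha,\beta\}}$, which is a positive power of $n$, while $\log N=O(\log n)$. By (2),

$$c^*\ge(1/2-o(1))\,n^{\gamma-\alpha-\beta}.$$

So Theorem 1(a) applies for large $n$ with a fixed $\eta$, and the failure probabilities are summable. Since $|I||J|\ge dN/2$, the running time is $O(|I||J|)$.

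In case (iii), take $x_{ij}=a_ib_j/M$. The probability that this violates some capacity is at most $cM$, which tends to zero.

Now suppose that none of (i)–(iii) holds, so that $\gamma\ge0$. Use independent uniform capacities on $[0,1/c]$.

*Case 1: $\gamma=\max\{\alpha,\beta\}$.* By symmetry let $\gamma=\alpha$. Take any instance satisfying (3), and merge its rows into one. The result still satisfies (3). It is feasible with probability

$$\prod_j\max\{1-cb_j,0\}\le e^{-cM}\le e^{-c}.$$

*Case 2: $\gamma>\max\{\alpha,\beta\}$.* Then either $\gamma<\alpha+\beta$, or $\gamma=\alpha+\beta$ and $c\ge1/2$. Choose an instance with $a_1=n^\alpha$ and with the smallest dimensions that (3) permits, namely $|I|=\lceil n^{\gamma-\alpha}\rceil$ and $|J|=\lceil n^{\gamma-\beta}\rceil$. The total capacity of the first row has mean $|J|/(2c)$, which is at most $a_1+1$ for large $n$. Its variance tends to infinity. By the central limit theorem, it is below $a_1$ with probability at least $1/2-o(1)$.

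In neither case does the probability of feasibility tend to one. $\square$
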